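\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\newtheorem{cond}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bf On Combining Quasi-Posteriors under Partial Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
In a moment inequality model, the quasi-posterior from a large study approaches the prior truncated to the identification region. We find, up to constants, the minimax error in total variation with which this limit can be recovered from $K$ studies of size $n$ by Bayes' rule, that is, by multiplying one factor per study. For $K$ at most polynomial in $n$, the best intersection of estimated regions is worth $n\log K$ observations. The best of all quasi-likelihoods for the parameter of interest is worth $n(\log K)^3$. Updating a shared slackness parameter as well gives the full $nK$ when the slackness is a reduced form, but only $n\sqrt K$ when the moments at different parameter values have no noise component in common.\\

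\begin{small}
\noindent{\it Some key words:} Gibbs posterior, meta-analysis, minimax rate, moment inequalities, partial identification, quasi-posterior, Remez inequality.\\
\end{small}
MSC2020 Classification Codes: 62F15, 62C20.

\section{Introduction}

Bayesian inference comes with a rule for accumulating evidence: the posterior from one study is the prior for the next. Under point identification this works well even if each study passes on only its posterior for the parameter of interest. Multiplying nearly normal densities averages their centers, and the average of $K$ regular estimators, each from $n$ observations, keeps the rate $(nK)^{-1/2}$ as long as $K=O(n)$ (Zhang, Duchi and Wainwright 2013).

Under partial identification the limit is not normal. Jiang (2016) proved that a quasi-posterior based on moment inequalities, with a flat prior on their slackness, converges in total variation to the prior truncated to the identification region. He stressed that no reduced form parameter is needed. As an application he proposed meta-analysis and sequential or parallel computation, where repeated use of Bayes' rule should amount to intersecting the regions from the separate studies.

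We ask how much evidence can be accumulated in this way. Each study may contribute an arbitrary quasi-likelihood, designed with knowledge of $n$, $K$ and the prior. Say that a method is {\em worth $N$ observations} if its worst-case expected total variation distance to the truncated prior has exact order $N^{-1/2}$. Under the conditions and in the ranges of $K$ stated in Section 3, the answers are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Method of combination & Worth\\
\hline
Product of the usual quasi-posteriors, or intersection of plug-in regions & $n/\log K$\\
Best intersection of regions & $n\log K$\\
Best product of quasi-likelihoods for $\theta$ & $n(\log K)^3$\\
Best product with shared slackness, noise changing with $\theta$ & $n\sqrt K$\\
Best product with shared slackness that is a reduced form & $nK$\\
\hline
\end{tabular}
\end{center}

Three consequences deserve mention.

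1. (Passing on the posterior of $\theta$.) To divide the error of one study by $r$, pooling needs about $r^2$ studies. Bayes' rule on $\theta$ needs $\exp(cr^{2/3})$ studies in the range of the table, whatever quasi-likelihood is used.

2. (Gibbs posteriors.) The lower bound also holds for studies of size one. No Gibbs posterior on $\theta$, with any loss and any learning rate, approaches the truncated prior faster than $(\log N)^{-2}$ from $N$ observations.

3. (Reduced forms.) A reduced form is not needed for the limit of one quasi-posterior, but it changes the rate at which quasi-posteriors can be combined.

\subsection{Related works.}

The limit of the posterior in models with a reduced form is described by Poirier (1998), Moon and Schorfheide (2012) and Gustafson (2015). Quasi-posteriors (Chernozhukov and Hong 2003) with slackness parameters are studied by Liao and Jiang (2010), Jiang (2016), Chen, Christensen and Tamer (2018), and Chernozhukov, Hansen, Kong and Wang (2025). These limit theorems concern one sample.

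Manski (2020) advocates intersecting identification regions in meta-analysis. The inward bias of intersected estimates is well known (Manski and Pepper 2000), and Chernozhukov, Lee and Rosen (2013) correct it by widening each estimate. Our optimal intersection rule is a correction of that kind. Multiplying subset posteriors is a standard method of parallel computation (Neiswanger, Wang and Xing 2014). Bissiri, Holmes and Walker (2016) derive the multiplicative form of updating from a coherence requirement; see also McAlinn and Takanashi (2026). Fissler, Frongillo, Hlavinov\'a and Rudloff (2021) give qualitative obstructions to representing set-valued functionals by expected losses. We know of no earlier rates, upper or lower, for the best multiplicative update under partial identification.

Several tools are borrowed. Unbiased estimation of an analytic approximation to a nonsmooth function goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011), and Wu and Yang (2019) for the use of Chebyshev polynomials near an endpoint. The proof of the $\sqrt K$ barrier uses the cut-and-paste identity and information cost from communication complexity (Bar-Yossef, Jayram, Kumar and Sivakumar 2004).

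\section{Examples}

The first three examples are simple versions of those in Jiang (2016). Each has the form $Em(W,\theta)\ge0$ componentwise.

\subsection{Rounded data}\label{ex1}

We observe $W$ with mean $\phi$, and know that $\phi\le\theta\le\phi+1$. Then $m=(\theta-W,\ W+1-\theta)$. These moments are {\em separable}, meaning that
\begin{equation}\label{sep}
m(W,\theta)=a(W)+b(\theta).
\end{equation}
In this case the slackness $\lambda=Em(W,\theta)$ is a known translate of the reduced form $Ea(W)$.

\subsection{Interval regression}\label{ex2}

Suppose $E(Y-\theta X)=0$, and only $X$ and an interval $[Y_l,Y_u]$ containing $Y$ are observed. Then $m=(\theta X-Y_l,\ Y_u-\theta X)$. The sampling noise in these moments changes with $\theta$.

\subsection{Interval quantile regression}\label{ex3}

With the same data, suppose $P(Y\le\theta X)=\alpha$. Then
$m=(I(Y_l\le\theta X)-\alpha,\ \alpha-I(Y_u\le\theta X))$, whose noise again changes with $\theta$.

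\subsection{Multiplying GMM quasi-likelihoods}\label{ex4}

Let $\bar m_s(\theta)\in\Re^k$ be the sample moment of study $s$. With identity weighting, its GMM (Generalized Method of Moments) quasi-likelihood is proportional to $\exp\{-n\|\bar m_s(\theta)-\lambda\|^2/2\}$. Take a flat prior on $\lambda\ge0$. There are two ways to apply Bayes' rule.

Each study may integrate out $\lambda$ first. With $\Phi$ the normal distribution function, the combined quasi-likelihood and its plug-in approximation are then
\begin{equation}\label{naive}
\prod_{s=1}^K\prod_{j=1}^k\Phi(\sqrt n\,\bar m_{sj}(\theta))
\qquad\hbox{and}\qquad
\prod_{s=1}^K I(\bar m_s(\theta)\ge0).
\end{equation}

Alternatively the studies may share $\lambda$. If $\bar m$ is the average of the $\bar m_s$, the product is
\begin{equation}\label{cochran}
e^{-nK\|\bar m(\theta)-\lambda\|^2/2}\,e^{-H(\theta)/2},
\qquad H(\theta)=n\sum_s\|\bar m_s(\theta)-\bar m(\theta)\|^2 .
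\end{equation}
The first factor is the pooled quasi-likelihood. Under (\ref{sep}) the second is free of $\theta$ and cancels. In general it is a random function of $\theta$ that does not disappear as $n\to\infty$, even for $K=2$. So Jiang's key assumption, that the integral over $\lambda$ is constant in $\theta$, is not preserved by products.

\section{A general framework}

Let $W$ take values in a Euclidean space, let $m(W,\theta)\in\Re^k$, and let $p$ be a prior probability on $\Theta$. For $P$ in a class $\mathcal P$, write
$$\Theta_P=\{\theta:E_Pm(W,\theta)\ge0\},\qquad q_P=p(\,\cdot\mid\Theta_P).$$
Study $s=1,\dots,K$ has data $D_s=(W_{s1},\dots,W_{sn})$, and all observations are iid from $P$.

A {\em rule} is a measurable function $Z(\theta)\in[0,\infty)$ of $\theta$ and the data. It reports $q(d\theta)=Z(\theta)p(d\theta)/\bar Z$, where $\bar Z=\int Z\,dp$. Its risk is
$$\mathcal R(Z)=\sup_{P\in\mathcal P}E_P\,\sup_{S\subset\Theta}|q(S)-q_P(S)|,$$
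where the loss is $1$ if $\bar Z$ is zero or infinite. We consider three classes of rules.

(I) A {\em product rule} has $Z(\theta)=\prod_s f_s(\theta,D_s)$, with arbitrary nonnegative factors.

(II) An {\em intersection rule} is a product rule whose factors take only the values $0$ and $1$.

(III) A {\em shared slackness rule} of size $M$ has
$$Z(\theta)=\sum_{\lambda=1}^M\prod_s f_s(\theta,\lambda,D_s),$$
where $f_s(\theta,\lambda,D_s)\ge0$ depends on $D_s$ only through $m(W_{s1},\theta),\dots,m(W_{sn},\theta)$. Prior weights for $\lambda$ given $\theta$ are absorbed in $f_1$. This class contains GMM and empirical likelihood criteria with any tempering and any finite-dimensional nuisance parameter on a fine grid.

All factors may depend on $n$, $K$, $p$ and $\mathcal P$. The upper bounds use the following condition, whose last two parts are quantitative forms of Jiang's assumptions on the region and its boundary.

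\begin{cond}\label{reg}(On regularity of the moments.)
There is $C_0$ such that for all $P\in\mathcal P$, $\theta$, $j$ and $x>0$,
$$E_Pe^{m_j(W,\theta)^2/C_0^2}\le2,\qquad {\rm var}_P\,m_j(W,\theta)\ge C_0^{-2},$$
$$p(\Theta_P)\ge C_0^{-1},\qquad p\{\theta:|E_Pm_j(W,\theta)|\le x\}\le C_0x.$$
\end{cond}

The lower bounds need one submodel in which part of the boundary moves.

\begin{cond}\label{move}(On a moving boundary.)
$\mathcal P$ contains a family $dP_t=e^{tu(W)-\kappa(t)}dP_0$, $|t|\le t_0$, with $E_{P_0}e^{2t_0|u|}<\infty$. There is a set $\Theta_0$ with $p(\Theta_0)>0$ that lies in every $\Theta_{P_t}$. There are a set $\Theta_1$ and a measurable $t(\cdot):\Theta_1\to[-t_0,t_0]$ such that a point $\theta\in\Theta_1$ lies in $\Theta_{P_t}$ exactly when $t\ge t(\theta)$. For some $c_0>0$ and every interval $J\subset[-t_0,t_0]$,
$$p\{\theta\in\Theta_1:t(\theta)\in J\}\ge c_0|J|.$$
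\end{cond}

Below, $c$, $C$ and the constants implicit in $\asymp$ are positive and do not depend on $n$, $K$, $M$ or the rule.

\begin{thm}\label{t1}
Fix $A\ge1$. Under Conditions \ref{reg} and \ref{move}, results (i)--(iii) hold for $2\le K\le n^A$.

(i) Both rules in (\ref{naive}) have $\mathcal R\asymp(n/\log K)^{-1/2}$.

(ii) Over intersection rules, $\inf\mathcal R\asymp(n\log K)^{-1/2}$.

(iii) Over product rules, $\inf\mathcal R\asymp\{n(\log K)^3\}^{-1/2}$.

(iv) Under Condition \ref{move} alone, for all $n\ge1$ and $K\ge2$, every product rule has
$$\mathcal R\ge c\min\big[\{n(\log K)^3\}^{-1/2},\ (\log K)^{-2}\big].$$
\end{thm}

The next condition says that the noise in the moments changes with $\theta$. Recall that the maximal correlation of two random vectors is the supremum of the correlations between square integrable functions of them.

\begin{cond}\label{norf}(On absence of common noise.)
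There is $\rho<1$ such that, under every $P_t$ of Condition \ref{move}, the maximal correlation of $m(W,\theta)$ and $m(W,\theta')$ is at most $\rho$ for all $\theta\in\Theta_1$ and $\theta'\in\Theta_0$.
\end{cond}

\begin{thm}\label{t2}
Let $n,K\ge2$.

(i) Under Conditions \ref{move} and \ref{norf}, every shared slackness rule of size $M$ has
$$\mathcal R\ge c\,n^{-1/2}\min\{K^{-1/4},\ (\log K\,\log 2M)^{-1}\}.$$

(ii) Under Condition \ref{reg}, some shared slackness rule of size at most $(nK)^{5k}$ has $\mathcal R\le Cn^{-1/2}K^{-1/4}$. Hence, under all three conditions, for fixed $B\ge5k$ and $K\ge(\log n)^5$, the best such rule of size at most $(nK)^B$ has
$$\mathcal R\asymp(n\sqrt K)^{-1/2}.$$

(iii) Under Condition \ref{reg} and separability (\ref{sep}), some shared slackness rule of size at most $(nK)^{5k}$ has $\mathcal R\le C(nK)^{-1/2}$. Under Condition \ref{move}, no rule of any kind has risk of smaller order.
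\end{thm}

\begin{rem}
The logarithms in Theorem \ref{t1} have the following source. The log of a product is a sum of independent terms, so its typical value is an analytic function of the slackness. This function must be nearly constant inside the region and fall steeply outside. With $K$ studies it behaves like a polynomial of degree $\log K$ on an interval of $\sqrt{\log K}$ standard errors. Near an endpoint of that interval, such a polynomial resolves distances of order $\sqrt{\log K}/(\log K)^2$ and no smaller.
\end{rem}

\begin{rem}
Some bound on $M$ is necessary in Theorem \ref{t2}(i). If the moments take finitely many values, $\lambda$ could list all $K$ sample moments, with $f_s$ checking the $s$th entry. That is pooling written as a product.
\end{rem}

\begin{rem}\label{fix}
The losses come from multiplication, since the studies' reports hold enough information. Dividing (\ref{cochran}) by its integral over $\lambda\in\Re^k$, separately for each $\theta$, returns the pooled quasi-likelihood. Even the estimated regions of the single inequalities suffice. Accept each inequality at $\theta$ when a majority of the studies do, and truncate the prior accordingly. Under Condition \ref{reg} this has risk at most $C\{(nK)^{-1/2}+n^{-1}\}$, as shown in Section \ref{upper1}. Voting on sets is studied by Gasparin and Ramdas (2024), and the calculation is that of Minsker (2019) for medians.
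\end{rem}

\section{Proofs}

Write $L=\log K$. In Theorem \ref{t1} it suffices to prove the lower bounds for $K$ above a large constant, because studies with $f_s\equiv1$ can be added.

\subsection{Proof of Theorem \ref{t1}(iv).}\label{low1}

Decrease $t_0\le1$, and $\Theta_1$ with it, so that $\kappa$ is analytic with $|\kappa''|\le C$ on the complex disc of radius $10t_0$. For a center $|t|\le t_0/2$, let $Q_\mu$ be the law of one study under $P_{t+\mu/\sqrt n}$. Then
\begin{equation}\label{local}
dQ_\mu/dQ_0=e^{\mu U-\kappa_n(\mu)},\qquad U=n^{-1/2}\sum_{i=1}^n\{u(W_i)-\kappa'(t)\},
\end{equation}
where $\kappa_n(0)=\kappa_n'(0)=0$ and $|\kappa_n''|\le C$ on the disc of radius $9t_0\sqrt n$. We write $E_\mu$ when all studies have law $Q_\mu$. Put
$$R=(t_0/2)\min(\sqrt L,\sqrt n),$$
so that $R^2\le L$. The claim is that $\sqrt n\,\mathcal R\ge cR/L^2$.

\begin{lem}\label{harnack}
Let $0\le g\le2$ be a function of at most two studies. If $\mu,\mu'\in[-R,R]$ and $|\mu-\mu'|\le R/L$, then $E_\mu g\le C(E_{\mu'}g+K^{-3})$.
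\end{lem}

Proof. By (\ref{local}), $E_{\mu'}(dQ_\mu/dQ_{\mu'})^L\le\exp\{CL^2(\mu-\mu')^2\}\le e^{CL}$. H\"older's inequality gives $E_\mu g\le C(E_{\mu'}g)^{1-1/L}$. Finally $x^{1-1/L}\le e^3\max(x,K^{-3})$. Q.E.D.

\subsubsection{Reduction to two parameter values.}

Let $\Delta(\theta)=|Z(\theta)/\bar Z-I(\theta\in\Theta_P)/p(\Theta_P)|$, with $\Delta=1$ if $\bar Z\notin(0,\infty)$. For every rule,
\begin{equation}\label{delta}
E_P\int\Delta\,dp\le2\mathcal R .
\end{equation}
For $\theta'\in\Theta_P$ we have
\begin{equation}\label{pair}
\min\{1,\ |Z(\theta)/Z(\theta')-I(\theta\in\Theta_P)|\}\le2\Delta(\theta)+2\Delta(\theta'),
\end{equation}
where the left side is read as $1$ if $Z(\theta')=0$. This is trivial if $\Delta(\theta')\ge1/2$, and otherwise follows from $Z(\theta')/\bar Z\ge1/2$.

Put $w=R/\sqrt n$. Take the $P_t$-expectation of (\ref{pair}) and integrate over $|t|\le2w$. Then average over $\theta'\in\Theta_0$, and over those $\theta\in\Theta_1$ with $|t(\theta)|\le w$, which have prior mass at least $2c_0w$. By (\ref{delta}) the result is at most $C\mathcal R$. Fix a pair $(\theta,\theta')$ that does no worse than the average, and center (\ref{local}) at $t(\theta)$. Then
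\begin{equation}\label{ebound}
\int_{-R}^Re(\mu)\,d\mu\le C\sqrt n\,\mathcal R,\qquad
e(\mu)=E_\mu\min\{1,|Z(\theta)/Z(\theta')-I(\mu\ge0)|\}.
\end{equation}
It now suffices to show that any $\delta>0$ with $\int_{-R}^R e\le\delta\le R/L^2$ satisfies $\delta\ge cR/L^2$.

Let $\ell_s=\log\{f_s(\theta,D_s)/f_s(\theta',D_s)\}$ if both factors are positive, and write $\ell_s=*$ otherwise. When no $*$ occurs, $Z(\theta)/Z(\theta')=e^S$ with $S=\sum_s\ell_s$.

\subsubsection{The sum $S$ is nearly deterministic.}

For real $a$, let $h(a)$ be the function $y\mapsto e^{iay}$ in the complex space $L^2[0,1]$, and let $h(*)=0$. Define
$$v_s(\mu)=1-\|E_\mu h(\ell_s)\|^2,\qquad V(\mu)=\sum_sv_s(\mu).$$
The quantity $v_s$ bounds both the variance of $h(\ell_s)$ and the probability that $\ell_s=*$. It is the mean of $1-{\rm Re}\langle h(\ell_s),h(\ell_s')\rangle$ for an independent copy $\ell_s'$, so Lemma \ref{harnack} applies to it.

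Let $\chi_s(y)=E_\mu[e^{iy\ell_s};\ell_s\ne*]$. For $\mu\ge0$ and $y\in[0,1]$, independence gives $|1-\prod_s\chi_s(y)|\le Ce(\mu)$. If $e(\mu)$ is below a small constant, then
$$\sum_s(1-|\chi_s(y)|^2)\le-\log\prod_s|\chi_s(y)|^2\le Ce(\mu).$$
Integrating over $y$ gives $V(\mu)\le Ce(\mu)$.

Cut $[0,R]$ into $\lceil L\rceil$ equal intervals. The average of $e$ on each is at most $2L\delta/R\le2/L$, and each has a point where $e$ is at most its average. By Lemma \ref{harnack}, throughout the interval $V$ is at most $C$ times that average plus $CK^{-2}$. One more use of the lemma reaches $[-R/L,0]$. Thus, on $J=[-R/L,R]$,
\begin{equation}\label{V}
\sup_JV\le C/L,\qquad\int_JV\le CR/L^2.
\end{equation}

Since $E_0\|h(\ell_s)-h(\ell_s')\|^2\le2v_s(0)$, and $\ell_s'\neq *$ with probability at least $1/2$, there is a real $a_s$ with $E_0\|h(\ell_s)-h(a_s)\|^2\le4v_s(0)$. The derivative of $E_\mu h(\ell_s)$ in $\mu$ is the covariance of $U$ and $h(\ell_s)$, whose norm is at most $C\sqrt{v_s(\mu)}$. By the Cauchy--Schwarz inequality and (\ref{V}), for $\mu\in J$,
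\begin{equation}\label{close}
\sum_sE_\mu\|h(\ell_s)-h(a_s)\|^2\le V(\mu)+CR\int_JV+8V(0)\le C/L .
\end{equation}

Let $g_s=\ell_s-a_s$ if $\ell_s\ne*$ and $|\ell_s-a_s|\le1$, and let $g_s=0$ otherwise. Put
$$F(\mu)=\sum_sa_s+\sum_sE_\mu g_s .$$
We have $\|h(a)-h(a')\|^2\ge c\min\{1,(a-a')^2\}$ and $\|h(*)-h(a')\|=1$. So (\ref{close}), a union bound and Chebyshev's inequality give the following. For each $\mu\in J$, with probability at least $1-C/L\ge1/2$, no $*$ occurs and $|S-F(\mu)|\le0.05$.

Call $\mu\in J$ good if $e(\mu)\le0.01$. At a good point the variable averaged in $e(\mu)$ is at most $0.04$ with probability at least $3/4$. Hence $|F(\mu)|\le0.1$ at good $\mu\ge0$, and $F(\mu)\le-3$ at good $\mu<0$. The points that are not good have measure at most $100\delta$. As $200\delta\le R/L$, there is a good point $\mu_1\in[-200\delta,0)$.

\subsubsection{Polynomial approximation.}

By (\ref{local}), $F-\sum a_s$ extends analytically to the disc $|\mu|\le2R$, where its modulus is at most $Ke^{CR^2}\le K^C$. So a Taylor polynomial $F_d$ of degree $d\le CL$ is within $0.1$ of $F$ on $[-R,R]$. Therefore $|F_d(\mu_1)|\ge2.9$, while $|F_d|\le0.2$ on a subset of $[\mu_1,R]$ that omits measure at most $300\delta$.

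The Remez inequality (Borwein and Erd\'elyi 1995, Theorem 5.1.1) states that a polynomial of degree $d$, bounded by $1$ on a measurable subset $J_1$ of an interval $J_0$, is bounded on $J_0$ by $T_d(2|J_0|/|J_1|-1)$. Here $T_d$ is the Chebyshev polynomial, and $T_d(1+x)\le e^{d\sqrt{2x}}$ for $x\geq0$. We obtain
$$14\le\exp\big(d\sqrt{2400\,\delta/R}\big).$$
Hence $\delta\ge cR/d^2\ge cR/L^2$. Q.E.D.

\subsection{Proof of the lower bounds in Theorem \ref{t1}(ii) and (iii).}

If $K\le n^A$, then $R\asymp\sqrt L$, and the lower bound in (iii) follows from (iv).

For an intersection rule, use (\ref{ebound}) and suppose $\int e\le c_1R/L$. Some $\mu'\in[0,R/L]$ has $e(\mu')\le c_1$. Here each $\ell_s$ is $0$ or $*$, so $e(\mu')$ is the probability that some $*$ occurs. Thus $\sum_sQ_{\mu'}(\ell_s=*)\le-\log(1-c_1)$. Two uses of Lemma \ref{harnack} give
$$\sum_sQ_\mu(\ell_s=*)\le C(c_1+K^{-2})\le1/2\qquad\hbox{for }-R/L\le\mu<0,$$
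if $c_1<1/2$ is small and $K$ is large. When no $*$ occurs, $Z(\theta)=Z(\theta')$. So $e\ge1/2$ on this interval, a contradiction. Hence $\sqrt n\,\mathcal R\ge cR/L\asymp L^{-1/2}$. Q.E.D.

\subsection{Proof of the rest of Theorem \ref{t1}.}\label{upper1}

Let $\|\cdot\|_r$ denote the $L^r$ norm under the law of the data. The next lemma allows us to treat one inequality and one $\theta$ at a time.

\begin{lem}\label{transfer}
Assume Condition \ref{reg}. Let $0<w\le1$ and $Z=\prod_{j=1}^kZ_j$. Suppose that for all $P$, $\theta$ and $j$,
$$\|Z_j(\theta)-I(Em_j\ge0)\|_k\le C\min\{1,(w/|Em_j|)^{3/2}\}+Cw.$$
Then $E\int|Z-I_{\Theta_P}|\,dp\le C'w$ and $\mathcal R(Z)\le C'w$.
\end{lem}

Proof. The norms $\|Z_j\|_k$ are bounded. Telescoping and H\"older's inequality bound $E|Z-I_{\Theta_P}|$ by $C\sum_j\|Z_j-I(Em_j\ge0)\|_k$. By Condition \ref{reg}, the prior integral of each minimum is at most $C_0\int_0^\infty\min\{1,(w/x)^{3/2}\}dx=3C_0w$. Finally, the loss is at most $\int|Z-I_{\Theta_P}|dp/p(\Theta_P)$, by the triangle inequality as in (1) of Jiang (2016). Q.E.D.

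\medskip
Fix $\theta$ and $j$. Let $\sigma^2={\rm var}\,m_j$ and $\mu=\sqrt n\,Em_j/\sigma$. Let $\hat\sigma_s$ be the sample standard deviation of study $s$, clipped to $[C_0^{-1},C_0]$, and put $T_s=\sqrt n\,\bar m_{sj}/\hat\sigma_s$. Then
\begin{equation}\label{tail}
T_s=(\mu+\xi_s)\,\sigma/\hat\sigma_s,\qquad C_0^{-2}\le\sigma/\hat\sigma_s\le C_0^2,\qquad P(|\xi_s|\ge x)\le2e^{-cx^2}.
\end{equation}
By Chebyshev's inequality, $|\hat\sigma_s/\sigma-1|\le n^{-1/3}$ outside an event of probability $Cn^{-1/3}$. With the Berry--Esseen theorem for $\xi_s$, this gives
\begin{equation}\label{BE}
|P(T_s\le y)-\Phi(y-\mu)|\le C(1+|y|)n^{-1/3}.
\end{equation}

\subsubsection{Result (i).}

For either rule in (\ref{naive}), (\ref{tail}) gives $E|Z_j-I(\mu\ge0)|^k\le\min(1,CKe^{-c\mu^2})$. Lemma \ref{transfer} applies with $w=\min(1,\sqrt{L/n})$. The same argument shows that the plug-in region of one study has risk $O(n^{-1/2})$. So all remaining upper bounds need proof only for large $K$.

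The lower bound in (i) follows from (iv) when $K$ is bounded. For large $K$, work under $P_0$ and let
$$S_0=\{\theta\in\Theta_1:-c_1\sqrt{L/n}\le t(\theta)\le0\}\subset\Theta_{P_0}.$$
For $\theta\in S_0$ some moment has mean zero under $P_{t(\theta)}$. The means are Lipschitz in $t$, so that moment has $\mu\le Cc_1\sqrt L$ under $P_0$. For small $c_1$, the Berry--Esseen theorem and $K\le n^A$ give $P(\bar m_{sj}<0)\ge K^{-1/2}$. Each such event at least halves $Z$, so $EZ(\theta)\le e^{-\sqrt K/2}$. By Lemma \ref{transfer}, $\bar Z\ge1/(2C_0)$ with probability at least $3/4$. Hence $q(S_0)\le p(S_0)/2$ with probability at least $1/2$, whereas $q_{P_0}(S_0)\ge p(S_0)\ge c\sqrt{L/n}$. Q.E.D.

\subsubsection{The upper bound in (ii).}

Use only $K'=\min(K,\lfloor n^{1/6}\rfloor)$ studies. Define $z$ by $\Phi(-z)=1/K'$, so that $z\asymp\sqrt L$, and take $Z_j=\prod_{s\le K'}I(T_s\ge-z)$. By (\ref{BE}),
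$$K'P(T_s<-z)=\Phi(-z-\mu)/\Phi(-z)+O(z/K').$$
The ratio is at most $e^{-z\mu}$ for $\mu\ge0$, and at least $e^{z\min(|\mu|,z)/2}$ for $\mu<0$. Also $z/K'\le Ce^{-z^2/4}$. It follows that
$$P\{Z_j\ne I(\mu\ge0)\}\le Ce^{-cz|\mu|}$$
for $|\mu|\le C_1z$, for any fixed $C_1$. If $C_1$ is large, (\ref{tail}) gives the same bound for $|\mu|>C_1z$. Apply Lemma \ref{transfer} with $w=1/(z\sqrt n)$. Q.E.D.

\subsubsection{The upper bound in (iii).}

Let $b=\gamma\sqrt L$, with $\gamma\in(0,1)$ to be chosen. Define the entire function
$$\psi(z)=-e^{-bz}\left(\frac{\sin\sqrt{b^3z}}{\sqrt{b^3z}}\right)^4 .$$
It is nonpositive on the real line. For $\mu\ge0$ we have $|\psi(\mu)|\le\min\{1,(b^3\mu)^{-2}\}$, and for $\mu<0$ we have $\psi(\mu)\le-b^3|\mu|/6$. Thus
\begin{equation}\label{shape}
|e^{\psi(\mu)}-I(\mu\ge0)|\le C\min\{1,(b^3|\mu|)^{-2}\}.
\end{equation}

Let $G,G'$ be independent standard normal variables, and put $g_0(y)=E\psi(y+iG)$ for real $y$. This is real, and the mean value property gives $Eg_0(\mu+G')=\psi(\mu)$. To bound it, write $y_-=\max(-y,0)$ and use
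$$|\sin z/z|\le e^{|{\rm Im}\,z|},\qquad|{\rm Im}\sqrt{y+ix}|\le\sqrt{y_-}+\sqrt{|x|},\qquad4b^{3/2}\sqrt{|x|}\le2b^2+2b|x|.$$
These give $|\psi(y+ix)|\le\exp(4b^2-by+2by_-+2b|x|)$. Since $g_0'(y)=-iE[G\psi(y+iG)]$, it follows that
\begin{equation}\label{g0}
|g_0(y)|+|g_0'(y)|\le4\exp(8b^2-by+2by_-).
\end{equation}

The rule is
$$Z_j=\prod_{s=1}^Ke^{g(T_s)/K}\,I(T_s\ge-C_1\sqrt L),\qquad g(y)=g_0(y)I(|y|\le C_2\sqrt L).$$
Using (\ref{tail}), choose constants $C_1$, $C_2\ge\max(9,C_1)$ and $C_3$, in this order, so that
\begin{align*}
KP(T_s<-C_1\sqrt L)&\le1/K&&\hbox{for }\mu\ge0,\\
P(T_s\ge-C_1\sqrt L)&\le e^{-c\mu^2}&&\hbox{for }\mu<-C_2\sqrt L/2,\\
KP(T_s\le C_2\sqrt L)&\le e^{-c\mu^2}&&\hbox{for }\mu>C_3\sqrt L.
\end{align*}
Then choose $\gamma$ so that $\epsilon=8\gamma^2+3\gamma C_2\le1/(10A)$. By (\ref{g0}), $|g|\le4K^\epsilon$, and $g$ has total variation at most $C\sqrt LK^\epsilon$. There are three ranges of $\mu$.

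(a) Let $-C_2\sqrt L/2\le\mu\le C_3\sqrt L$. By (\ref{g0}), cutting $g_0$ off on the right changes its mean at $\mu+G'$ by at most $4e^{-b^2}$. By (\ref{g0}) and the Cauchy--Schwarz inequality, cutting it off on the left changes the mean by at most $CK^{\epsilon+9\gamma^2-C_2^2/16}\le C/K$. By (\ref{BE}) and integration by parts, replacing $\mu+G'$ by $T_s$ changes the mean of $g$ by at most $CLK^\epsilon n^{-1/3}$. So $Eg(T_s)=\psi(\mu)+O(K^{-c})$.

By Hoeffding's lemma, the average $\bar g$ of the $g(T_s)$ is sub-Gaussian about its mean with variance parameter $16K^{2\epsilon-1}$. Since $\psi\le0$, we get $\|e^{\bar g}-e^{\psi(\mu)}\|_{2k}\le CK^{-c}$. Always $Z_j\le e^{\bar g}$, and for $\mu\ge0$ equality holds with probability at least $1-1/K$. Therefore
$$\|Z_j-I(\mu\ge0)\|_k\le|e^{\psi(\mu)}-I(\mu\ge0)|+CK^{-c}.$$

(b) Let $\mu<-C_2\sqrt L/2$. Then $\|Z_j\|_k\le\exp(4K^\epsilon-cK\mu^2/k)\le e^{-\mu^2}$ for large $K$.

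(c) Let $\mu>C_3\sqrt L$, and let $N$ count the studies with $T_s\le C_2\sqrt L$. The other studies have factor $1$, and every factor is at most $e$. So $E|Z_j-1|^k\le E[e^{kN};N\ge1]\le C\,EN\le Ce^{-c\mu^2}$.

Using (\ref{shape}) in case (a), each of the three bounds on $\|Z_j-I(\mu\ge0)\|_k$ is at most $C\min\{1,(b^3|\mu|)^{-2}\}$ in its range. Apply Lemma \ref{transfer} with $w=b^{-3}n^{-1/2}$. Q.E.D.

\subsubsection{The voting rule of Remark \ref{fix}.}

We may assume $n$ is large. One study gets the sign of $Em_j$ wrong with probability $\pi\le\min\{\Phi(-|\mu|)+Cn^{-1/2},\,2e^{-c\mu^2}\}$. If $|\mu|\ge C'n^{-1/2}$, the vote is wrong with probability at most $\{4\pi(1-\pi)\}^{K/2}\le e^{-cK\mu^2}$. Apply Lemma \ref{transfer} with $w=(nK)^{-1/2}+n^{-1}$. Q.E.D.

\subsection{Proof of Theorem \ref{t2}(i).}

Let $t_0$ be as in Section \ref{low1}. For a small constant $c_1$, put
$$\delta=c_1\min\{K^{-1/4},(L\log2M)^{-1}\},\qquad w=\delta/\sqrt n .$$
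The main step shows that, on the scale $w$, the typical value of a sum of products is nearly log-convex in $t$.

\begin{lem}\label{swap}
Let $Z=\sum_{\lambda=1}^M\prod_sf_s(\lambda,D_s)$ with nonnegative factors, and let $|t|\le t_0/2$. Suppose that, for positive numbers $z_-,z_0,z_+$, each of
$$P_{t-w}(Z\le z_-),\qquad P_t(Z\ge z_0),\qquad P_{t+w}(Z\le z_+)$$
is at least $0.99$. If $c_1$ is small enough, then $z_-z_+\ge z_0^2/16$.
\end{lem}

Proof. Center (\ref{local}) at $t$, and let $r_\pm=dQ_{\pm\delta}/dQ_0$. Independently for each $s$, draw $(D_s^-,D_s^+)$ from a maximal coupling of $Q_{-\delta}$ and $Q_\delta$. Order the pair by a fair coin, and call the result $(D_s^1,D_s^2)$.

The density of $D_s^1$ is $(r_++r_-)/2$. The map $\mu\mapsto dQ_\mu/dQ_0$ is analytic and uniformly bounded in $L^2(Q_0)$ on the disc $|\mu|\le t_0$. Its second difference is therefore $O(\delta^2)$, and the $\chi^2$ divergence of $D_s^1$ from $Q_0$ is $O(\delta^4)$. Since $K\delta^4\le c_1^4$, the law of $D^1=(D^1_1,\dots,D_K^1)$ is within $0.1$ of $Q_0^K$ in total variation.

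Write $F_\lambda(D)=\prod_sf_s(\lambda,D_s)$. The product form gives
$$F_\lambda(D^-)F_\lambda(D^+)=F_\lambda(D^1)F_\lambda(D^2).$$
Draw $\lambda$ with probabilities $F_\lambda(D^1)/Z(D^1)$, taking $\lambda=1$ if $Z(D^1)=0$. Let $\pi$ be the probability, given $(D^1,D^2)$, that $F_\lambda(D^2)\ge F_\lambda(D^1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sqrt{Z(D^-)Z(D^+)}\ \ge\ \sum_\lambda\sqrt{F_\lambda(D^1)F_\lambda(D^2)}\ \ge\ \pi Z(D^1).
\end{equation}

We claim that $E\pi\ge0.45$. Let $O$ record the indices $s$ with $D_s^1\ne D_s^2$, together with the ordered pairs at those indices. Given $D_s^1$, index $s$ is recorded with probability
$$|r_+-r_-|/(r_++r_-)\le C\delta\{1+|U(D_s^1)|\}.$$
The variable $U$ has uniformly exponential tails under $Q_{\pm\delta}$. So, for a large $C_1$, all $|U(D^1_s)|$ are at most $C_1L$ with probability at least $0.99$. Let $O'$ be $O$ with the indices violating this bound deleted. Then $O'$ records each index with conditional probability at most $\eta=C\delta L\le1$. It can therefore be generated, using independent randomness, from $(J,D_J^1)$, where $J$ includes each index independently with probability $\eta$.

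Let $\mathcal I$ denote mutual information. The coordinates of $D^1$ are independent, so $\mathcal I(\lambda;D^1_s\mid D^1_S)=\mathcal I(\lambda,D^1_S;D^1_s)$ increases with the set $S\not\ni s$. The chain rule gives
$$\mathcal I(\lambda;O')\le\mathcal I(\lambda;D_J^1\mid J)\le\eta\sum_s\mathcal I(\lambda;D_s^1\mid D_1^1,\dots,D_{s-1}^1)\le\eta\log M\le Cc_1 .$$
By Pinsker's inequality and $P(O\ne O')\le0.01$, the law of $(\lambda,O)$ is within $0.05$ of the product of its marginals, if $c_1$ is small.

The law of $O$ is unchanged when every pair is reversed. So, under the product of the marginals, the event
$$\prod_{s\ {\rm recorded}}f_s(\lambda,D^2_s)\ \ge\prod_{s\ {\rm recorded}}f_s(\lambda,D^1_s)$$
has probability at least $1/2$. Under the true law it has probability at least $0.45$, and it implies $F_\lambda(D^2)\ge F_\lambda(D^1)$. This proves the claim.

It follows that $P(\pi\ge1/4)\ge1/4$. The events $Z(D^-)\le z_-$, $Z(D^+)\le z_+$ and $Z(D^1)\ge z_0$ fail with total probability at most $0.13$. So all four events can occur together, and (\ref{cs}) proves the lemma. Q.E.D.

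\medskip
Now suppose that a shared slackness rule has $\mathcal R\le\epsilon w$, where $\epsilon$ is a small constant. We derive a contradiction in three steps. The constants in them do not depend on $\epsilon$ or $c_1$.

\subsubsection{The normalizing constant is nearly deterministic.}

Fix $|t|\le t_0/2$. The sets $\Theta_0$ and $\{\theta\in\Theta_1:t(\theta)\le t\}$ lie in $\Theta_{P_t}$ and have prior mass at least $c$. By (\ref{delta}) they contain points $\theta'$ and $\theta$, respectively, with $E\Delta\le C\epsilon$. With probability at least $1-C\sqrt\epsilon$, therefore, $\bar Z\in(0,\infty)$ and both $Z(\theta)$ and $Z(\theta')$ are within a factor $1\pm\sqrt\epsilon$ of $\bar Z/p(\Theta_{P_t})$.

Let $z'>0$ be a median of $Z(\theta')$. Let $a$ and $a'$ be $\log\{Z(\theta)/z'\}$ and $\log\{Z(\theta')/z'\}$, clipped to $[-1,1]$. Then $E(a-a')^2\le C\sqrt\epsilon$.

For a sequence of independent pairs, the maximal correlation of the two coordinate sequences equals the largest maximal correlation of a single pair (Witsenhausen 1975). Since $Z(\theta)$ depends only on the moments at $\theta$, Condition \ref{norf} gives
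$${\rm var}(a-a')\ge(1-\rho)({\rm var}\,a+{\rm var}\,a').$$
Zero is a median of $a'$, so $Ea'^2\le2\,{\rm var}\,a'\le C\sqrt\epsilon$. With $z(t)=z'p(\Theta_{P_t})$, we conclude that
\begin{equation}\label{conc}
P_t\{z(t)/2\le\bar Z\le2z(t)\}\ge1-C\sqrt\epsilon .
\end{equation}

\subsubsection{The increments of $\log z$ are bounded.}

If $|t-t'|\le c(nK)^{-1/2}$, the laws of all the data under $P_t$ and $P_{t'}$ are within $1/2$ in total variation. The two intervals in (\ref{conc}) must then meet, so $z(t)/z(t')\in[1/4,4]$. Chaining gives, within $[-t_0/2,t_0/2]$,
\begin{equation}\label{slope}
|\log z(t+w)-\log z(t)|\le C(1+w\sqrt{nK})\le CK^{1/4}.
\end{equation}

\subsubsection{The increments of $\log z$ must grow.}

Let $t\pm w\in[-t_0/2,t_0/2]$. The points with $t-w<t(\theta)\le t$ have prior mass at least $c_0w$. By (\ref{delta}), one of them has $E\Delta(\theta)\le C\epsilon$ under each of $P_{t-w}$, $P_t$ and $P_{t+w}$. It lies outside the first identification region and inside the other two. By (\ref{conc}), Lemma \ref{swap} applies to $Z(\theta)$ with
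$$z_-=2\sqrt\epsilon\,z(t-w),\qquad z_0=z(t)/4,\qquad z_+=Cz(t+w).$$
If $\epsilon$ is small enough, it yields
$$\log z(t+w)-2\log z(t)+\log z(t-w)\ge1 .$$
Sum this over a grid of mesh $w$ in $[-t_0/2,t_0/2]$. The last increment of $\log z$ exceeds the first by at least $c/w\ge cK^{1/4}/c_1$. For small $c_1$ this contradicts (\ref{slope}). Hence $\mathcal R>\epsilon w$. Q.E.D.

\subsection{Proof of Theorem \ref{t2}(ii) and (iii).}

For (ii) we may assume $K$ is large. Fix $\theta$ and $j$. Let $Y_s=\sqrt n\,\bar m_{sj}$, and let $V_s$ be the unbiased sample variance of $m_j$ in study $s$. For $\lambda\ge\lambda_0\ge1$, use the factors
$$f_s=\exp\left\{-\frac{(Y_s-K^{-1/4}\lambda)^2-V_s}{2\sqrt K\,\lambda^{3/2}}\right\}$$
and the prior weight $\omega(\lambda)=(2\pi)^{-1/2}\lambda^{-3/4}(1+a_1\lambda^{-1/2}+a_2\lambda^{-1})$. The constants $a_1,a_2$ are chosen below, and then $\lambda_0$ is chosen to make $\omega$ positive. This is a GMM criterion whose variance grows with the slackness. Integrating the product gives
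$$Z_j=\int_{\lambda_0}^\infty\omega(\lambda)\exp\left\{-\frac{(x-\lambda)^2+\zeta}{2\lambda^{3/2}}\right\}d\lambda,$$
where
$$x=K^{1/4}\bar Y,\qquad\zeta=K^{-1/2}\sum_s\{(Y_s-EY_s)^2-V_s\}-\sqrt K(\bar Y-E\bar Y)^2 .$$

Put $w=n^{-1/2}K^{-1/4}$ and $x_0=Ex=Em_j/w$. The variable $x-x_0$ is uniformly sub-Gaussian. The summands in $\zeta$ are independent, centered and uniformly subexponential, and $K(\bar Y-E\bar Y)^2$ is uniformly subexponential. So $Ee^{4k|\zeta|}\le C$ for large $K$.

Let $\Gamma(x)$ be the same integral with $\zeta=0$. We choose $a_1,a_2$ so that
\begin{equation}\label{Gamma}
|\Gamma(x)-I(x\ge0)|\le C(1+|x|)^{-3/2}.
\end{equation}
Observe first that
\begin{equation}\label{far}
(x-\lambda)^2\lambda^{-3/2}\ge(\lambda+|x|)^{1/2}/25\qquad\hbox{if }|\lambda-x|\ge|x|/2.
\end{equation}
This range of $\lambda$ contributes at most $Ce^{-c\sqrt{|x|}}$, which proves (\ref{Gamma}) for negative or bounded $x$.

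For large positive $x$, substitute $\lambda=x(1+\epsilon y)$ with $\epsilon=x^{-1/4}$. With $\varphi$ the standard normal density, the remaining integral is
$$\int_{|\epsilon y|<1/2}\left\{1+\frac{a_1\epsilon^2}{(1+\epsilon y)^{1/2}}+\frac{a_2\epsilon^4}{1+\epsilon y}\right\}
\varphi\left(\frac{y}{(1+\epsilon y)^{3/4}}\right)\frac{dy}{(1+\epsilon y)^{3/4}}.$$
The first six $\epsilon$-derivatives of the integrand are bounded by $Ce^{-cy^2}$ on this range, so we may expand it in $\epsilon$. The odd terms integrate to zero, because the integrand is invariant under $(\epsilon,y)\mapsto(-\epsilon,-y)$. The result is
$$1+(a_1+b_1)\epsilon^2+(a_2+b_2+b_3a_1)\epsilon^4+O(\epsilon^6)$$
for absolute constants $b_1,b_2,b_3$. Choose $a_1,a_2$ to cancel the two middle terms. Since $\epsilon^6=x^{-3/2}$, this proves (\ref{Gamma}).

Next, $\|\exp(-\zeta\lambda^{-3/2}/2)-1\|_{2k}\le C\lambda^{-3/2}$. Splitting on whether $|x-x_0|\ge|x_0-\lambda|/2$ gives
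$$\|\exp\{-(x-\lambda)^2\lambda^{-3/2}/2\}\|_{2k}\le C\exp\{-c(x_0-\lambda)^2\lambda^{-3/2}\}.$$
By the Minkowski and Cauchy--Schwarz inequalities and (\ref{far}),
$$\|Z_j-\Gamma(x)\|_k\le C\int_1^\infty\lambda^{-9/4}e^{-c(x_0-\lambda)^2\lambda^{-3/2}}d\lambda\le C(1+|x_0|)^{-3/2}.$$
By (\ref{Gamma}) and the tail bound for $x-x_0$, the same bound holds for $\|\Gamma(x)-I(x_0\ge0)\|_k$.

Finally, replace the integral by a Riemann sum on $[\lambda_0,(nK)^2)$ with mesh $(nK)^{-3}$. The omitted tail is exponentially small in $L^k$, by (\ref{far}) and $|x_0|\le C/w$. The $\lambda$-derivative of the integrand is at most $C(1+|\zeta|)e^{|\zeta|}$. So the change in $L^k$ is at most $C/(nK)\le Cw$. The product over $j$ is a shared slackness rule of size at most $(nK)^{5k}$, and Lemma \ref{transfer} gives $\mathcal R\le Cw$.

If $K\ge(\log n)^5$ and $M\le(nK)^B$, then $L\log2M\le CK^{1/4}$, so the lower bound in (i) matches. This proves (ii).

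For (iii), use (\ref{cochran}) with each coordinate of $\lambda$ on the grid of mesh $(nK)^{-3}$ in $[0,(nK)^2)$. Under (\ref{sep}), up to a factor free of $\theta$, the rule is $\prod_jZ_j$ with $\|Z_j-\Phi(\sqrt{nK}\,\bar m_j)\|_k\le C/(nK)$. Lemma \ref{transfer} applies with $w=(nK)^{-1/2}$. Any rule is a product rule for one study of size $nK$, so Theorem \ref{t1}(iv), with a trivial second study added, gives the matching lower bound. Q.E.D.

\section{Regularity conditions for the examples}

Condition \ref{reg}: The first two parts hold for bounded moments whose variances are bounded away from zero. The third asks that the region have nonnegligible prior mass. The fourth holds if the prior law of each $E_Pm_j(W,\theta)$ has a uniformly bounded density near zero.

Condition \ref{move}: Suppose $\Theta$ is Euclidean, and $\theta_0$ is a boundary point of $\Theta_{P_0}$ near which $p$ has a positive continuous density. Suppose only inequality $j$ binds at $\theta_0$, with nonzero gradient and positive variance. Take $u=m_j(W,\theta_0)$, and suppose that $\mathcal P$ contains the resulting $P_t$ for small $t$ and that $E_{P_t}m(W,\theta)$ is continuously differentiable. The $t$-derivative of the $j$th mean at $(0,\theta_0)$ is ${\rm var}\,u>0$. The implicit function theorem gives $t(\theta)$ with nonzero gradient near $\theta_0$, and hence the lower bound on its prior law. A small ball where all inequalities are strict serves as $\Theta_0$.

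In Example \ref{ex1}, let $W\sim N(\phi,1)$ with $|\phi|\le1/4$, and let $p$ be uniform on $[-1,2]$. Both conditions hold, with $u=W$, $\Theta_0=[1/4,1/2]$, $\Theta_1=[3/4,5/4]$ and $t(\theta)=\theta-1$. So the logarithmic rates of Theorem \ref{t1} already occur in a normal location model.

Condition \ref{norf}: In Example \ref{ex2}, let $X\sim N(1,1)$ and $Y_l\sim N(\phi,1)$ be independent, with $Y_u=Y_l+1$ and $|\phi|\le1/4$. The identification regions are those of the previous paragraph, and the same prior and sets work with $u=Y_l$. The vector $m(W,\theta)$ is a function of $\theta X-Y_l$. The maximal correlation of a bivariate normal pair is the absolute value of its correlation (Lancaster 1957), which here equals
$$\frac{1+\theta\theta'}{\sqrt{(1+\theta^2)(1+\theta'^2)}} .$$
This is bounded away from $1$ on $\Theta_1\times\Theta_0$. The two examples thus have identical regions and the same pooled rate, yet shared slackness is worth $nK$ observations in one and $n\sqrt K$ in the other.

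In Example \ref{ex3}, $m(W,\theta)$ takes three values. For finite variables with positive marginal probabilities, the maximal correlation is below $1$ unless the joint probability table splits into disjoint blocks (Witsenhausen 1975). Suppose the cell probabilities are continuous, and the table for $\theta_0$ and one interior point has positive marginals and does not split. Then Condition \ref{norf} holds in neighborhoods of these points.

\section{Discussions}

The truncated prior expresses a particular use of data: they locate the region and say nothing within it. We have shown that this is hard to achieve by adding log quasi-likelihoods, because an additive criterion that is flat inside the region cannot drop quickly at its edge. For a fixed number of studies, intersecting regions as Jiang (2016) proposed attains the best order. As the number grows, plug-in intersection deteriorates, and no redesign of the factors for $\theta$ gains more than $(\log K)^{3/2}$ over a single study.

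The optimal rules in Theorem \ref{t1}(iii) and Theorem \ref{t2}(ii) show that the exponents are exact. Their constants are not optimized and we do not recommend them for use. In practice one should pool the moments, renormalize or vote as in Remark \ref{fix}, or update a model for an identified reduced form and map it to the region afterwards, as Kline and Tamer (2016) and Tamer and Walker (2026) do.

Our lower bounds concern total variation, and factors that are not tuned to the results of earlier studies. Theorem \ref{t2} also leaves open the models between (\ref{sep}) and Condition \ref{norf}, where the moments at all $\theta$ share some but not all of their noise, for instance through a random instrument or a random interval width. The upper bound in Theorem \ref{t2}(ii) and all of Theorem \ref{t1} apply to those models.

\end{document}
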